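# A sharp logarithmic limit to side information in density-ratio filtering of a scalar random walk

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density-ratio filter returns all the posterior means that are compatible with given bounds on the noise densities. It has been proposed to shrink this set by adding information on moments, symmetry and unimodality. We determine how much can be gained for a scalar Gaussian random walk with step variance $Q$, observed in additive noise whose density lies in the density ratio class of imprecision $\epsilon$ around the standard Gaussian. Let the noise be known to be i.i.d., symmetric and unimodal, and to share any fixed number of moments with the Gaussian. We show that, for the worst true density with these properties, the half-width of the set of posterior means is asymptotic in probability to
$$\frac{-\log(1-\epsilon)}{2\sqrt{\log N}}.$$
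Here $N$ is the number $t$ of observations if $Q=0$, and $N=Q^{-2/3}$ if $Q\to0$ and $t\ge 1/Q$. On the same data the Kalman filter has error of order $t^{-1/2}$ and $Q^{1/4}$, respectively. For $Q=0$ and Gaussian true noise, we also show that the width does not tend to zero if identical distribution, symmetry or unimodality is dropped.

*Keywords:* Density ratio class, robust filtering, side information, misspecified likelihood, Kalman filter.

## 1. Introduction

We study the estimation of the state of a dynamical system when the density of the measurement noise is only partly known. The Kalman filter (KF) computes the posterior mean under one nominal Gaussian density. In Walley's theory of imprecise probability [2], one specifies a set of densities and reports the range of the corresponding posterior means. A general filter of this kind was derived in [3].

Benavoli and Zaffalon [1] developed this filter for the *density ratio class*, or *constant odds-ratio* (COR) model. Its members are, up to normalisation, the functions lying between a nominal density and $1-\epsilon$ times that density. We write $L=-\log(1-\epsilon)$. Their paper closes by proposing to reduce the imprecision of the filter through further information on the noises: known moments, symmetry and unimodality.

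Some such information is needed. After $t$ unit-variance observations of a constant state, their posterior model [1, Eq. (47)] has density ratio of order $e^{2Lt}$. By [1, Eq. (38)], the half-width of the set of posterior means then tends to $2\sqrt L$, and not to zero.

Several related results concern a constant parameter. When only the prior ranges over a density ratio class, the set of posterior means shrinks like $t^{-1/2}$ [4]. Sets of likelihoods have been studied in robust Bayesian analysis, for instance in [5]. Under a single incorrect likelihood, the posterior concentrates on the maximisers of the expected log-likelihood [6], and regularity conditions give the rate $t^{-1/2}$ [7]. For a location parameter, symmetry and unimodality yield consistency [8], while symmetry alone does not [9, 10]. It is also known that a flat expected criterion slows an estimator down, as happens to the median when the density vanishes there [11]. We are not aware of an earlier worst-case rate for the whole set of posterior means in the COR class, with or without process noise.

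This paper finds that rate, with its constant, for a scalar random walk with known Gaussian prior and process noise. We give the modeller all the proposed information at once, together with the fact that the measurement noise is i.i.d. We consider a constant state with $N=t\to\infty$, and a slowly moving state with $N=Q^{-2/3}\to\infty$ and $t\ge1/Q$.

First, we prove that for every true density in this class the posterior means lie within $(1+o(1))L/(2\sqrt{\log N})$ of the state, with probability tending to one. Second, we construct a smooth true density for which they reach this distance on both sides. In the worst case, therefore, halving the imprecision requires raising $N$ to the fourth power, and known moments do not change the constant. Third, for a constant state and Gaussian true noise, we show that the imprecision does not vanish if identical distribution, symmetry or unimodality is removed.

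### Notation

The standard Gaussian density is $\phi$. Lower case $x_k$ denotes the true state and upper case $X_k$ the state as a variable under a posterior. We write "whp" for "on an event whose probability, under the true system, tends to one". The letter $C$ denotes constants that do not depend on $t$ or $Q$ and may change from line to line.

## 2. Filtering with side information

Consider the system
$$x_k=x_{k-1}+w_k,\qquad y_k=x_k+v_k, \tag{1}$$
where $x_0\sim\mathcal N(0,1)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim f$ are independent. Fix $\epsilon\in(0,1)$. The COR class $\mathcal P$ consists of the probability densities $p=e^{-\rho}$ such that
$$\sup_v\,[\rho(v)-v^2/2]-\inf_v\,[\rho(v)-v^2/2]\le L. \tag{2}$$
They satisfy $e^{-L}\phi\le p\le e^L\phi$.

For an integer $r\ge0$, let $\mathcal S_r$ be the set of $p\in\mathcal P$ that are even, are nonincreasing on $[0,\infty)$, and have the moments of $\phi$ up to order $2r$. For these we take $\rho$ left-continuous on $(0,\infty)$ and continuous at $0$, which changes no posterior.

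Let $E^p[X_t|y^t]$ be the posterior mean computed as if the $v_k$ were i.i.d. with density $p$. For a class $\mathcal C$, the set of estimates is
$$\mathcal X_t^*(\mathcal C)=\Big[\inf_{p\in\mathcal C}E^p[X_t|y^t],\ \sup_{p\in\mathcal C}E^p[X_t|y^t]\Big].$$
We consider two regimes:

- **(S)** $Q=0$, $t\to\infty$, and $N=t$;
- **(F)** $Q\to0$, $t=t(Q)\ge1/Q$ is arbitrary, and $N=Q^{-2/3}$.

In both we put
$$b=\frac{L}{2\sqrt{\log N}}.$$

The proofs use a *window* formed by the last $n$ observations, where $n=t$ in (S) and $n=N^{1+o(1)}$ in (F). We number its times $1,\dots,n$, call the preceding time $0$, and write
$$\theta_k=X_k-x_t,\qquad d_k=x_k-x_t$$
for the states in the window. The $k$th likelihood factor is then $p(v_k+d_k-\theta_k)$. In (S) we have $d_k=0$. In (F) we have $nQ=n^{-1/2+o(1)}$, so that whp
$$\max_k|d_k|\le n^{-1/5}=o(b).$$
When estimating sums over the window we condition on a true trajectory with this property. The $v_k$ remain i.i.d.

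## 3. Properties of the log-likelihood

For $f,p\in\mathcal S_0$ and $V\sim f$, define
$$I(h)=\int_0^\infty[f(u-h)-f(u+h)]\,d\rho(u),\qquad D(\theta)=E[\rho(V-\theta)-\rho(V)]. \tag{3}$$
The function $I$ is odd, and nonnegative for $h\ge0$. By (2), the measure $d\rho$ gives mass $O(j+1)$ to $[j,j+1]$, so $I$ is bounded on $[-1,1]$. The representation
$$\rho(v)=\rho(0)+\int_0^\infty 1\{|v|>u\}\,d\rho(u) \tag{4}$$
and Fubini's theorem give $D(\theta)=\int_0^\theta I(h)\,dh$. If $\rho$ is smooth and $\psi=\rho'$, then $I(h)=E\psi(V+h)$.

**Lemma 1.** *Fix $a>0$. Uniformly in $f,p\in\mathcal S_0$ and $h\ge ab$,*
$$I(h)\ge(1+h)\,N^{-1/(2a^2)-o(1)}.$$

*Proof:* Put $\eta=1/\log N$, $\ell_0=\sqrt{2L+2}$ and $u_0=\max\{h,(L+\eta)/(2h)\}$. For $u\in[u_0,u_0+\ell_0]$, condition (2) gives
$$\frac{f(u+h)}{f(u-h)}\le e^{L-2uh}\le e^{-\eta},\qquad f(u-h)\ge e^{-L}\phi\Big(\frac{L+\eta}{2h}+\ell_0\Big).$$
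The mass of $d\rho$ on this interval is at least $u_0\ell_0+\ell_0^2/2-L\ge1+h$. Since the integrand in (3) is nonnegative,
$$I(h)\ge(1-e^{-\eta})e^{-L}(1+h)\,\phi\Big(\frac{L+\eta}{2h}+\ell_0\Big).$$
It remains to use $L/(2h)\le\sqrt{\log N}/a$. ■

We next bound the sampling error along a path $\theta=(\theta_1,\dots,\theta_n)$, namely
$$\Delta_p(\theta)=\sum_{k=1}^n\big[\rho(v_k+d_k-\theta_k)-E\rho(V+d_k-\theta_k)\big].$$
Cut the window into consecutive blocks $B$ of length $\lceil\sqrt n\rceil$, the last possibly shorter. Let $o_B$ be the range of $\theta$ over $B$ and the first time of the next block, and put $\mathcal V(\theta)=\sum_Bo_B$. This is a seminorm. The following proof is a chaining argument of the kind used for the discrepancy of planar regions [12].

**Lemma 2.** *Whp, uniformly in $f\in\mathcal S_0$, the bound*
$$|\Delta_p(\theta)|\le\sqrt n\,(\log n)^C\,(1+\mathcal V(\theta))$$
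*holds simultaneously for all $p\in\mathcal S_0$ and all paths with $\max_k|\theta_k|\le\log n$.*

*Proof:* The variables $\tilde v_k=v_k+d_k$ are independent, have densities bounded by $e^L$, and whp satisfy $|\tilde v_k|\le\log n$. Apply Bernstein's inequality with a union bound over a grid of mesh $1/n$. Whp, for every run $B$ of consecutive times and every interval $A\subseteq[-5\log n,5\log n]$,
$$\Big|\sum_{k\in B}\big[1\{\tilde v_k\in A\}-P(\tilde v_k\in A)\big]\Big|\le C\log n\,\big(1+\sqrt{|B||A|}\big). \tag{5}$$

Fix $|u|\le3\log n$ and consider the centred count of the times at which $\tilde v_k\le u+\theta_k$. Strict inequalities are treated identically. On each block, replace $\theta$ by its first value. By (5), this changes the centred count by at most
$$C\log n\sum_B(1+\sqrt n\,o_B)\le C\sqrt n\log n\,(1+\mathcal V).$$

Now merge adjacent blocks in pairs, giving the right block the value of the left one. In one round of merging, the changes of value sum in absolute value to at most $\mathcal V$. By (5) and Cauchy–Schwarz, a round changes the centred count by at most $C\log n\,(\sqrt n+\sqrt{n\mathcal V})$. After $O(\log n)$ rounds the path is constant, and (5) bounds its centred count by $C\sqrt n\log^2n$.

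Finally, integrate over $u$ using (4). The mass of $d\rho$ on $[0,3\log n]$ is $O(\log^2n)$. Larger values of $u$ receive no contribution from the data and a total contribution $o(1)$ from the expectations. ■

## 4. An upper bound on the imprecision

We use two facts about chains. The first is elementary. Suppose that $0<\gamma Q\le1$ and that a Gaussian vector on at least $(\gamma Q)^{-1/2}$ consecutive sites has precision form at least
$$\gamma\sum h_k^2+Q^{-1}\sum(h_k-h_{k-1})^2.$$
Then
$$\text{each coordinate has variance at most }4\sqrt{Q/\gamma}. \tag{6}$$
Indeed, on a run of $m=\lceil(\gamma Q)^{-1/2}\rceil$ sites containing $k$ we have $h_k^2\le\frac2m\sum h_j^2+2m\sum(h_j-h_{j-1})^2$.

The second is the comparison theorem of [13]. If two probability densities on $\mathbb R^n$ satisfy $\mu(x\wedge y)\mu'(x\vee y)\ge\mu(x)\mu'(y)$ for all $x,y$, then $\mu'$ is stochastically larger than $\mu$. The hypothesis holds for densities proportional to
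$$\exp\Big(-\frac1{2Q}\sum(\theta_k-\theta_{k-1})^2\Big)\prod a_k(\theta_k)$$
whenever their one-site factors $a_k,a_k'$ satisfy $a_k(s')a_k'(s)\ge a_k(s)a_k'(s')$ for $s>s'$.

**Lemma 3.** *Consider regime (F), put $M=\lceil Q^{-1/2}\rceil$, and let $\bar\xi_k=E^\phi[X_k|y^t]$. For all data, all $p\in\mathcal P$ and all $0\le k\le t$,*
$$\big(E^p\big[|X_k-\bar\xi_k|^M\,\big|\,y^t\big]\big)^{1/M}\le C.$$
*Moreover, whp and uniformly in $f\in\mathcal S_0$, we have $|\bar\xi_k-x_k|\le1$ at all times of the window, including time $0$.*

*Proof:* The Gaussian posterior of $(X_0,\dots,X_t)$ has precision form $h^T\Omega h=\sum h_j^2+Q^{-1}\sum(h_j-h_{j-1})^2$. Condition on all $X_j$ with $|j-k|\ge5M$, and let $\bar\xi+h$ be the Gaussian conditional mean. Then $(\Omega h)_j=0$ for $|j-k|<5M$.

Let $\cosh\omega=1+Q/2$. The sequence $c_j=\cosh(\omega(j-k))$ satisfies $(\Omega c)_j\ge0$ at all sites, including $0$ and $t$. Since $\cosh(5M\omega)\ge4$, the maximum principle gives
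$$|h_k|\le\tfrac14\big(|h_{k-5M}|+|h_{k+5M}|\big),$$
where indices outside $[0,t]$ are omitted.

By (6), the Gaussian conditional variance of $X_k$ is at most $C/M$. The conditional law under $p$ has density at most $e^{10ML}$ relative to the Gaussian one. Hence, under $p$, the $L^M$ norm of $X_k-\bar\xi_k-h_k$ is at most $C$. The finite number $A=\max_k\|X_k-\bar\xi_k\|_M$ therefore satisfies $A\le A/2+C$.

Under the true system, $\bar\xi_k-x_k$ is a linear combination of independent centred variables of bounded kurtosis. Its variance is at most $e^L(\Omega^{-1})_{kk}\le C\sqrt Q$, so its fourth moment is $O(Q)$. The last assertion follows because $nQ\to0$. ■

**Theorem 1.** *In either regime and for every $\delta>0$, whp and uniformly over the true density $f\in\mathcal S_0$,*
$$\mathcal X_t^*(\mathcal S_0)\subseteq x_t+(1+\delta)[-b,b].$$

*Proof:* We prove the statement with $5\delta$ in place of $\delta$. Fix $\zeta$ with $0<\zeta<\frac12-\frac1{2(1+\delta)^2}$. All estimates below are uniform in $p\in\mathcal S_0$.

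*Regime (S).* The posterior density of $\theta=X_t-x_t$ is proportional to $\phi(x_t+\theta)e^{-U(\theta)}$, where
$$U(\theta)=\sum_k[\rho(v_k-\theta)-\rho(v_k)].$$
Whp $|x_t|\le\log t$ and $|\sum v_k|\le t$. Then (2) gives $U(\theta)\ge t$ for $|\theta|>\log t$. For $|\theta|\le\log t$, Lemma 2 gives $|U-tD|\le t^{1/2+o(1)}$.

It follows that $U\le t^{1/2+o(1)}$ on $|\theta|\le1/t$. By Lemma 1, $U\ge t^{1/2+\zeta}$ on $|\theta|\ge(1+2\delta)b$. The latter region thus contributes at most $\exp(-t^{1/2+\zeta}/2)$ to the posterior mean of $|\theta|$.

*Regime (F).* Take $n=\lceil N\rceil$. By symmetry it suffices to bound the upper endpoint. By Lemma 3 there is a constant $C_0$ such that, whp, the event
$$\mathcal A=\{|\theta_k|\le C_0\text{ for }0\le k\le n\}$$
has posterior probability at least $1-(n+1)e^{-M}$, and $\theta_n$ has bounded posterior second moment. By Cauchy–Schwarz, it is enough to prove that $\theta_n>(1+4\delta)b$ has posterior probability at most $1/n$ given $\mathcal A$.

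Given $\mathcal A$ and $\theta_0$, the path has density on $[-C_0,C_0]^n$ proportional to
$$\exp\Big(-\frac1{2Q}\sum(\theta_k-\theta_{k-1})^2-\sum D(\theta_k-d_k)-\Delta_p(\theta)\Big).$$
Put $\gamma=n^{-1/2+\zeta}$ and $\beta=(1+3\delta)b$, and make three changes:

1. raise $\theta_0$ to $C_0$;
2. replace the domain by $\mathcal B=[(1+2\delta)b,\,C_0+1]^n$;
3. replace $D(\theta_k-d_k)$ by $\gamma(\theta_k-\beta)^2/2$.

By Lemma 1, $I(s-d_k)\ge\gamma(s-\beta)$ for $s\ge(1+2\delta)b$. Also, $\Delta_p$ is a sum of one-site terms. The comparison theorem therefore shows that the new law is stochastically larger. It is proportional to $1_{\mathcal B}\,e^{-\Delta_p}\,d\nu$, where $\nu$ is a Gaussian chain with mean
$$\beta+(C_0-\beta)\frac{\cosh(\omega(n+\frac12-k))}{\cosh(\omega(n+\frac12))},\qquad\cosh\omega=1+\frac{\gamma Q}2.$$
Since $\omega n$ is of order $n^{\zeta/2}$, this mean decreases from $C_0$ to $\beta+o(b)$. By (6), the variances are $O(n^{-1/2-\zeta/2})$. Hence
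$$\nu(\mathcal B)\ge\tfrac12,\qquad\nu\big(\theta_n>(1+4\delta)b\big)\le\exp(-n^{1/2+\zeta/3}). \tag{7}$$

The mean path has $\mathcal V\le C_0$. The covariance of $\nu$ is dominated by that of a random walk with step variance $Q$. By Jensen's inequality, we may use this walk to bound the exponential moments of $\mathcal V$ for the centred chain. For the walk the $o_B$ are independent, and Lévy's maximal inequality gives $Ee^{\lambda o_B}\le4\exp(2\lambda^2\lceil\sqrt n\rceil Q)$. Consequently
$$\log E_\nu e^{\lambda\mathcal V}\le C(\lambda+\sqrt n+\lambda^2nQ),\qquad\lambda\ge0.$$
Taking $\lambda=2\sqrt n(\log n)^C$ and using Lemma 2, we obtain
$$E_\nu\big[1_{\mathcal B}\,e^{2|\Delta_p|}\big]\le\exp(n^{1/2+o(1)}). \tag{8}$$
By Cauchy–Schwarz, (7) and (8), the normalising constant $E_\nu[1_{\mathcal B}e^{-\Delta_p}]$ is at least $\exp(-n^{1/2+o(1)})$. A second application bounds the required probability by
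$$\exp\big(-\tfrac12n^{1/2+\zeta/3}+n^{1/2+o(1)}\big)\le1/n.\qquad■$$

## 5. Interlaced staircase densities

By (3), $I(h)$ is tiny if $p$ decreases only where $f$ is flat. We shall make $f$ and $p$ smoothed staircases whose steps alternate. Condition (2) permits flat stretches of length about $L/u$ near a large point $u$. A small shift of the state is then opposed only by observations far in the tails.

### 5.1. Matching the moments

Fix $r$ and a nonzero smooth function $\chi\ge0$ supported in $[1,2]$. For small $c\in\mathbb R^{r+1}$, put
$$\Psi_c(s)=s-\log\Big(1+\chi(s)\sum_{i=0}^rc_is^i\Big).$$
For an even function $\Sigma$ with $|\Sigma(v)-v^2/2|\le L$, we require
$$\Pi[\Sigma](v)=(2\pi)^{-1/2}\exp\big(-\Psi_c(\Sigma(v))\big)$$
to have the Gaussian moments of orders $0,2,\dots,2r$.

This is a linear system for $c$, with coefficients continuous in $\Sigma\in L^1(\phi)$. At $\Sigma=v^2/2$ it has the solution $c=0$, and its matrix is a nonsingular Gram matrix up to a scaling of the columns. For $\Sigma$ near $v^2/2$ in $L^1(\phi)$, it therefore has a unique small solution, which depends continuously on $\Sigma$.

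Choose $\eta<L/8$ small and $s_*\ge2+L$ large. Then, whenever
$$|\Sigma(v)-v^2/2|\le L/2\ \text{ for all }v,\qquad|\Sigma(v)-v^2/2|\le\eta\ \text{ for }v^2/2\le s_*, \tag{9}$$
the solution satisfies $\frac12\le\Psi_c'\le2$ and $|\Psi_c(s)-s|\le L/8$. Since $\Psi_c$ is the identity outside $[1,2]$, it follows that $|\Psi_c(\Sigma(v))-v^2/2|\le L/2$ everywhere. If $\Sigma$ is also nondecreasing in $|v|$, then $\Pi[\Sigma]\in\mathcal S_r$.

### 5.2. The true density and the competing densities

Define $0=s_0<s_1<\cdots$ by $s_{j+1}-s_j=\eta$ while $s_j\le s_*$, and $s_{j+1}-s_j=L/2$ afterwards. Let $\tau_j=\eta/(4j+4)$.

For $i\in\{0,1\}$, choose a smooth nondecreasing function $T_i$ on $[0,\infty)$ that fixes every $s_j$ and whose derivative vanishes outside the intervals $|s-s_j|\le\tau_j$ with $j\equiv i\pmod 2$. Building it from rescaled copies of one smooth step ensures that its derivatives grow at most polynomially. Both functions $T_i(v^2/2)$ satisfy (9). The true density is
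$$f=\Pi[T_0(v^2/2)]. \tag{10}$$
It is smooth and belongs to $\mathcal S_r$. It approaches $\phi$ in total variation as $\eta\to0$ and $s_*\to\infty$.

**Lemma 4.** *Let $f$ be as in (10), and fix $\kappa,\alpha>0$. There are constants $J$ and $\sigma>0$ and, for every large $n$, smooth densities $p_1,\dots,p_J\in\mathcal S_r$ whose scores $\psi=\rho'$ have the following properties.*

1. *Each $\psi$ and its first three derivatives are bounded by $C(1+|v|)^C$, and $\psi(v)=v$ for $|v|\ge C\log n$.*
2. *For each fixed $a<1$, we have $I(h)=o(n^{-1/2})$ uniformly in $|h|\le ab$.*
3. *With probability at least $1-\alpha-o(1)$, one of the $J$ scores satisfies*
$$\max_{k\le n}\Big|\sum_{j\le k}\psi(v_j)-\frac{\sigma k}{\sqrt n}\Big|<\kappa\sigma\sqrt n. \tag{11}$$

*Proof:* Let $\pi_0>0$ be the probability that a standard Brownian motion stays at distance less than $\kappa$ from $s\mapsto s$ on $[0,1]$. Choose $J$ with $(1-\pi_0)^J<\alpha/2$.

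Let $j$ be the first even index with $s_j\ge\log^2n$. Let $T^{(n)}$ equal $T_1$ up to $s_j$ and the identity from $s_{j+1}$ on, with a fixed smooth monotone transition in between. Choose distinct points $a_1,\dots,a_J$ in the interval
$$\{v>0:\ \eta/3<v^2/2<2\eta/3\},$$
on which both staircases are constant. Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a small constant $\ell$, put
$$p_i=\Pi\Big[T^{(n)}(v^2/2)-\frac\eta3\,\vartheta\Big(\frac{|v|-a_i}{\ell}\Big)\Big].$$
The function in brackets is nondecreasing in $|v|$ and satisfies (9). Hence $p_i\in\mathcal S_r$, and property 1 holds.

For property 2, a point $u$ contributes to (3) only if $\psi(u)\ne0$ and $f$ is not constant on $[u-|h|,u+|h|]$. Suppose that $\psi(u)\neq0$ and $u\le\log n$. The distance from $u$ to the support of $f'$ is bounded below for bounded $u$. As $u\to\infty$ it is at least $(1-o(1))L/(2u)$, since the corresponding values of $v^2/2$ are at least $L/2-o(1)$ apart. Thus only points $u\ge(1-o(1))\sqrt{\log n}/a$ contribute. The Gaussian tail of $f$ and property 1 give $|I(h)|\le n^{-1/(2a^2)+o(1)}$.

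For property 3, each score is odd and is the sum of two terms. One is bounded in $L^2(f)$ uniformly in $\ell$ and $n$. The other is the derivative of the added step. For small $\ell$ these derivatives have disjoint supports and a common $L^2(f)$ norm $\sigma$, proportional to $\ell^{-1/2}$. The covariance matrix of the $J$ scores, divided by $\sigma^2$, therefore tends to the identity as $\ell\to0$, uniformly in $n$.

For fixed $\ell$, the scores converge in $L^2(f)$ as $n\to\infty$. By Doob's inequality and Donsker's theorem, their partial sums divided by $\sigma\sqrt n$ converge to a $J$-dimensional Brownian motion. Its covariance is arbitrarily close to the identity if $\ell$ is small. The event that some coordinate stays at distance less than $\kappa$ from $s\mapsto s$ is open. Property 3 follows from the portmanteau theorem on fixing $\ell$ small enough. ■

## 6. A matching lower bound

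We follow the logarithmic derivative of the filtering density. If a density is proportional to $e^G$ and $g=G'$, prediction replaces $g$ by
$$\mathcal Tg=\big(\log(e^G*\mathcal N(0,Q))\big)'.$$
Updating then adds $\psi(v_k+d_k-\theta)$.

**Lemma 5.** *Let $Q>0$. Whenever the defining integrals converge, $g\ge\tilde g$ implies $\mathcal Tg\ge\mathcal T\tilde g$. Moreover, if $g'\le1/(2Q)$, $g''$ is bounded, and a number $q$ satisfies*
$$q\le g(\theta+Qq)-Q\sup|g''|, \tag{12}$$
*then $q\le\mathcal Tg(\theta)$.*

*Proof:* Let $\xi$ have density proportional to $\exp(G(\xi)-(\xi-\theta)^2/(2Q))$. Then $h=\mathcal Tg(\theta)$ satisfies $E\xi=\theta+Qh$. Increasing $g$ multiplies this density by a nondecreasing function and so increases $E\xi$. This proves the first assertion.

Under the further assumptions, integration by parts gives $h=Eg(\xi)$. A density whose negative logarithm has second derivative at least $1/(2Q)$ has variance at most $2Q$ [14]. Taylor's formula thus gives
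$$h\ge g(\theta+Qh)-Q\sup|g''|.$$
Since $s\mapsto s-g(\theta+Qs)$ is strictly increasing, (12) implies $q\le h$. ■

**Theorem 2.** *Fix $r\ge0$ and let the true density be the smooth density $f\in\mathcal S_r$ in (10). In either regime and for every $\delta>0$, whp*
$$\mathcal X_t^*(\mathcal S_r)\supseteq x_t+(1-\delta)[-b,b].$$

*Proof:* By symmetry, it suffices to show that the upper endpoint is whp at least $x_t+(1-5\delta)b$, for $\delta<1/10$. Put
$$\lambda=\frac\delta{1000},\qquad Z=\frac{50}{\lambda\delta},\qquad\kappa=\frac{\lambda\delta}{16}.$$
Apply Lemma 4 with an arbitrary $\alpha>0$. In (F), take $n=\lceil(Zb/(\sigma Q))^{2/3}\rceil$. Choose $p$ among $p_1,\dots,p_J$ so that (11) holds. Since $J$ is fixed, the other probabilistic estimates below may be imposed on all $J$ densities at once.

Let $g_k$ be the logarithmic derivative of the filtering density of $\theta_k$ under $p$. We shall show that
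$$g_n(\theta)\ge n^{0.4}\quad\text{for }\theta\le\theta_*=(1-4\delta)b. \tag{13}$$
Given $\theta_n\le\theta_*$, the variable $\theta_*-\theta_n$ is then stochastically smaller than an exponential variable of mean $n^{-0.4}$. So the posterior mean is at least $\theta_*-n^{-0.4}$. As $\alpha$ is arbitrary, this proves the theorem.

*Step 1: drift and noise.* Put $F=\sigma/\sqrt n$ and $K=\sup_v|\psi(v)-v|\le n^{o(1)}$. Lemmas 1 and 4 give $|I(\theta-d_k)|\le|\theta|+n^{o(1)}$ for all $\theta$, and
$$-I(\theta-d_k)\ge\begin{cases}n^{-0.1}(1+|\theta|),&\theta\le-3b,\\ -o(F),&\theta\le(1-\delta)b.\end{cases} \tag{14}$$
As in pathwise filtering [15], we separate out the accumulated noise
$$W_k(\theta)=\sum_{j\le k}\big[\psi(v_j+d_j-\theta)+I(\theta-d_j)-F\big].$$
Outside an event of vanishing probability, (11) implies that for all $k\le n$
$$\sup_\theta\big(|W_k|+|W_k'|+|W_k''|\big)\le n^{1/2+o(1)}, \tag{15}$$
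$$|W_k'|\le\sqrt{n/b}\quad\text{and}\quad|W_k|\le2\kappa\sigma\sqrt n\quad\text{on }|\theta|\le10b. \tag{16}$$

For (15), note that $W_k+kF-\sum_{j\le k}v_j$ is a martingale in the Sobolev space $H^3(\mathbb R)$. Its increments are centred reflected translates of $\psi(v)-v$, whose norm is at most $n^{o(1)}$. Doob's inequality and the Sobolev embedding give (15).

Similarly, $W_k'$ is a martingale in $H^1[-1,1]$ with $E\|W_n'\|^2=O(n)$. This gives the first bound in (16), because $b\to0$. Finally, $W_k(0)$ differs from the expression in (11) by a martingale of variance $O(n\max d_j^2)=o(n)$. The second bound in (16) now follows from the first.

*Step 2: regime (S).* Here
$$g_n(\theta)=-(x_t+\theta)-nI(\theta)+\sigma\sqrt n+W_n(\theta),$$
and whp $|x_t|\le\log n$. Inequality (13) follows from (14) and (15) for $\theta\le-3b$, and from (14) and (16) for $-3b<\theta\le\theta_*$.

*Step 3: a barrier in regime (F).* Put $\Lambda=\lambda\sigma\sqrt n/b$. Our choice of $n$ gives
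$$\Lambda b/n=\lambda F,\qquad Q\Lambda^2b\sim\lambda^2ZF,\qquad Q\Lambda b\sim\lambda Zb/n. \tag{17}$$
Also, $2\kappa\sigma\sqrt n=\delta\Lambda b/8$.

Let $\Gamma$ be a smooth convex function with $\Gamma=0$ on $(-\infty,0]$, $\Gamma'=1$ on $[\delta b/2,\infty)$ and $\Gamma''=O(1/b)$. Define
$$H(z)=-\Lambda z-n^{0.8}\,\Gamma(z-\delta b)+n^{0.55}\,\Gamma(-z-5b).$$
Thus $\Lambda\le-H'\le2n^{0.8}$, and $H(z)=-\Lambda z$ on $[-5b,\delta b]$.

Let $m_k$ move linearly from $m_0=-K-2$ to $-4b$ at time $\lfloor n/2\rfloor$, and then linearly to $m_n=(1-3\delta)b$. Its increments $\mu=m_k-m_{k-1}$ satisfy $0\le\mu\le n^{-1+o(1)}$, and $\mu\le10b/n$ whenever $m_k>-4b$. We claim that
$$g_k(\theta)\ge\underline g_k(\theta):=H(\theta-m_k)+W_k(\theta)\qquad\text{for all }\theta\text{ and }k\le n. \tag{18}$$
This implies (13). Indeed, for $-6b\le\theta-m_n\le-\delta b$, (16) gives $\underline g_n\ge\delta\Lambda b/2$. For $\theta-m_n<-6b$, the last term of $H$ is at least $n^{0.55-o(1)}$ and dominates (15).

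*Step 4: the start of the window.* Since $\psi(v)\ge v-K$ and $\mathcal T$ is monotone,
$$g_0(\theta)\ge(\hat\theta-\theta)/P.$$
Here $x_t+\hat\theta$ and $P$ are the mean and variance, at the start of the window, of a KF fed with the observations lowered by $K$.

At least $1/(2Q)$ steps precede the window, so the Riccati recursion gives $P\sim\sqrt Q=n^{-3/4+o(1)}$. The KF weights are nonnegative with sum at most one, and its error on the original data has variance $O(\sqrt Q)$. Hence $\hat\theta\ge-K-1$ whp. With $z=\theta-m_0$, we get $g_0\ge(1-z)/P$. This is at least $H(z)$, as one checks separately for $z\le0$, $0\le z\le1$ and $z\ge1$, using $n^{0.55}\ll1/P\ll n^{0.8}$.

*Step 5: induction.* Fix $k\geq1$ and $\theta$. Put $z=\theta-m_k$ and
$$q=\underline g_k(\theta)-\psi(v_k+d_k-\theta)=H(z)+W_{k-1}(\theta)+I(\theta-d_k)-F.$$
We have $\underline g_{k-1}'\le1/(2Q)$ and $Q\sup|\underline g_{k-1}''|\le n^{-0.7+o(1)}=o(F)$. By Lemma 5, it suffices to verify (12) for $\underline g_{k-1}$. By the mean value theorem, this amounts to
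$$S(\mu+Qq)-W'Qq+o(F)\le F-I(\theta-d_k). \tag{19}$$
Here $S$ is a value of $-H'$ between $z$ and $z+\mu+Qq$, and $W'$ is a value of $W_{k-1}'$ between $\theta$ and $\theta+Qq$. There are three cases.

(a) *$\theta\le-3b$.* Then $q\le n^{0.55+o(1)}(1+|\theta|)$ and $|q|\le n^{0.8+o(1)}(1+|\theta|)$. By (15) and $S\le2n^{0.8}$, the left side of (19) is at most $n^{-0.15+o(1)}(1+|\theta|)$. By (14), the right side is at least $n^{-0.1}(1+|\theta|)$.

(b) *$\theta>-3b$ and $z\ge2\delta b$.* Then $-q=n^{0.8+o(1)}(1+z)$, uniformly in $z$. Thus $\mu+Qq\le Qq/2$ and $|\mu+Qq|\le z/4$. It follows that $S\ge n^{0.8}\ge4|W'|$. The left side of (19) is at most $-n^{0.1-o(1)}(1+z)$, while the right side is at least $-n^{o(1)}(1+z)$.

(c) *$\theta>-3b$ and $z<2\delta b$.* Then $m_k>-4b$, $z>-4b$ and $\theta<(1-\delta)b$. So $\mu\le10b/n$, and by (14) the right side of (19) is at least $F-o(F)$. Moreover $|Qq|\le n^{-0.7+o(1)}=o(b)$, and (16) gives $|W'|=o(\Lambda)$ and $|W_{k-1}(\theta)|\le\delta\Lambda b/8$.

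If $z\le3\delta b/4$, then $S=\Lambda$ and $|q|\le5\Lambda b$. By (17), the left side of (19) is at most
$$(10\lambda+5\lambda^2Z+o(1))F\le F/2.$$
If $z>3\delta b/4$, then $q\le-\delta\Lambda b/2$, and the left side is at most $S(\mu+Qq/2)+o(F)$. By (17),
$$\mu+Qq/2\le\big(10-\lambda Z\delta/4+o(1)\big)\,b/n<0.$$
Thus (19) holds in every case, which proves (18). ■

**Corollary 1.** *Fix $r\ge0$ and let the true density be (10). In both regimes, the endpoints of $(\mathcal X_t^*(\mathcal S_r)-x_t)/b$ converge in probability to $-1$ and $1$. In regime (F),*
$$b=L\sqrt{\frac{3}{8\log(1/Q)}}.$$

*Proof:* Combine Theorems 1 and 2, using $\mathcal S_r\subseteq\mathcal S_0$. ■

These results call for three remarks.

- Theorem 2 applies to every procedure whose output is an interval containing all the Bayesian estimates. It remains valid if the model is enlarged by time-varying noise, by epistemic irrelevance as in [1], or by imprecision in the prior and the dynamics.
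- The data themselves are informative. For every $f\in\mathcal S_0$, the KF has root mean square error of order $t^{-1/2}$ in (S) and $Q^{1/4}$ in (F). The slow rate is the price of covering every posterior mean.
- The exponent $2/3$ has a simple informal reading. Up to logarithms, sampling error over $n$ steps changes the log-likelihood by $\sqrt n$, while displacing the path costs $1/(nQ)$. These balance at $n=Q^{-2/3}$.

## 7. Removing one of the assumptions

We finally show that identical distribution, symmetry and unimodality are each needed for the imprecision to vanish.

**Theorem 3.** *Consider regime (S) with true density $f=\phi$, and fix $r\ge0$.*

1. *Let $\mathcal C$ consist of the even members of $\mathcal P$ with the Gaussian moments up to order $2r$. The endpoints of $\mathcal X_t^*(\mathcal C)-x_t$ converge in probability to $\pm\sqrt{2L}$, as do those of $\mathcal X_t^*(\mathcal P)-x_t$.*
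2. *Let $\mathcal C$ consist of the members of $\mathcal P$ that are unimodal about $0$ and have those moments. The width of $\mathcal X_t^*(\mathcal C)$ whp exceeds a positive constant.*
3. *The width also whp exceeds a positive constant if the range is taken over independent noises with possibly different densities $p_k\in\mathcal S_r$.*

*Proof:* For $p\in\mathcal P$, the posterior has relative entropy at most $tL$ with respect to the Gaussian posterior, whose variance is $1/(t+1)$. The entropy inequality for linear functions shows that their means differ by at most $\sqrt{2L}$. The Gaussian posterior mean is consistent, so this gives the outer bound in part 1.

For the inner bound, take $a>0$ and $L'$ with $a^2/2<L'<L$. Let $A$ be the set of points within $t^{-6}$ of one of the numbers $\pm(v_k-a)$, and put
$$p=\Pi[v^2/2-L'1_A].$$
The measure of $A$ tends to zero, so the moment correction is uniformly $o(1)$ and $p\in\mathcal C$ for large $t$. Relative to the Gaussian posterior of $\theta=X_t-x_t$, the posterior under $p$ has weight
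$$\exp\big(L'\,\#\{k:v_k-\theta\in A\}+o(t)\big).$$
The count equals $t$ when $|\theta-a|\le t^{-6}$.

With probability $1-O(t^{-2})$, the differences $v_j-v_k$ with $j\ne k$ are mutually more than $2t^{-6}$ apart, and so are the sums $v_j+v_k$ with $j\le k$. The count is then at most three for every other $\theta$. The interval around $a$ has total weight $\exp(t(L'-a^2/2+o(1)))$. Its complement has weight at most $e^{o(t)}$, even after multiplication by $|\theta|$. So the posterior mean of $\theta$ tends to $a$. Letting $a\uparrow\sqrt{2L}$ and using symmetry proves part 1.

For parts 2 and 3, it suffices to find admissible densities with $\frac12\le\rho_k''\le2$ and
$$t^{-1}\sum_k\psi_k(v_k)\to c>0.$$
The posterior mode of $\theta$ is then at least $c/2-o(1)$. By strong log-concavity the mean is within $O(t^{-1/2})$ of the mode. The admissible density $\phi$, on the other hand, gives a mean tending to zero.

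For part 2, take a nonzero smooth $h$ supported in $[1,2]$ and orthogonal in $L^2(\phi)$ to the polynomials of degree at most $2r+1$. For small $s>0$, the density $p=(1+sh)\phi$ is admissible and satisfies the curvature bounds. Integration by parts gives
$$E\psi(V)=-E[V\log(1+sh(V))]=\tfrac12s^2E[Vh(V)^2]+O(s^3)>0.$$

For part 3, replace $h$ by $h(v)+h(-v)$. The two densities $p_\pm=(1\pm sh)\phi$ belong to $\mathcal S_r$ for small $s$ and satisfy the curvature bounds. At time $k$, choose the one with the larger score at $v_k$. The average score then tends to
$$E\max\{\psi_+(V),\psi_-(V)\}=\tfrac12E|\psi_+(V)-\psi_-(V)|>0.\qquad■$$

## 8. Conclusions

We have quantified the side information proposed in [1] for a scalar random walk with Gaussian prior and process noise. With i.i.d., symmetric, unimodal measurement noise and any fixed number of Gaussian moments, the worst-case half-width of the set of estimates is asymptotic to $L/(2\sqrt{\log N})$. This holds for a constant state, and for a slowly moving state at all times $t\ge1/Q$. For a constant state and Gaussian true noise, removing identical distribution, symmetry or unimodality leaves a width that does not vanish.

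The logarithmic rate is a worst case over the true density, and we do not claim it when that density is exactly Gaussian. The matching upper bound has been proved only for the scalar model (1), and its extension to vector states remains open. Since the construction depends on flat stretches in the tails, it would also be useful to know how much a constraint that excludes them, such as log-concavity, improves the rate in the presence of process noise.
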